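# Optimal tensor train ranks of dynamical laws with decaying and K-mode interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor trains allow the equations of motion of large systems to be learned from data, as long as their ranks stay small. Fuksa, Götte, Roth and Eisert bounded these ranks for algebraically decaying interactions and for $K$-mode interactions. We improve both bounds and prove that the new ones are optimal up to constants. For interactions decaying as $L^{-\chi}$ with $\chi>1$, the rank needed for accuracy $\varepsilon$ drops from $\varepsilon^{-1/(\chi-1)}$ to $\varepsilon^{-1/(\chi-1/2)}$ under unchanged hypotheses. This follows from a formula that gives the worst-case error within a factor of two, for every decay profile and system size, and that also settles the range $\chi\le1$. For bounded $K$-mode laws on $d$ modes over a fixed dictionary, the rank drops from $d^{K-1}$ to $\min\{d,\varepsilon^{-2}\}^{\lfloor (K-1)/2\rfloor}$. We also find the optimal rates for interactions whose rank grows with distance, and for decaying interactions in every $L^q$ norm.

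## 1 Introduction

Inferring equations of motion from observations requires a hypothesis class that contains a good model and is small enough to search. The SINDy method [BPK16] uses sparsity in a function dictionary for this purpose, and MANDy [GKES19] brings in tensor formats. Goeßmann et al. [GGR+20] showed that strictly local one-dimensional laws are *tensor trains* (TT) of low rank.

Fuksa, Götte, Roth and Eisert [FGRE22] went beyond strict locality in two ways. First, suppose that the interaction of range $L$ has norm at most $gL^{-\chi}$ and separation rank $N$, with $\chi>1$. Discarding the long-range terms then gives $L^2$ error $\varepsilon$ at rank $O(N(g/\varepsilon)^{1/(\chi-1)})$ (their Theorem 6 and Corollary 7). Second, for $K$-mode interactions, each component of the law has rank $O(Nd^{K-1})$ and the whole law has rank $O(Nd^K)$ (their Theorem 9).

General TT approximation theorems depend on the system size. Estimates based on singular value decay lose a factor $\sqrt d$ [BSU16], and those based on random embeddings have constants that grow with $d$ [Bud24]. Sparse approximation avoids such losses. We borrow from it Maurey's sampling argument [Pis81] and the device of treating the largest terms separately [DT96, Tem13]. This does not by itself determine the optimal rank, since a TT is far more flexible than a short sum of given terms. Our lower bounds show that, in the worst case, the extra flexibility gains at most a factor of two in the error.

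For $K$-mode interactions, two lines of earlier work are relevant. Grouping terms by their shorter side of a cut is standard for many-body operators [CKN+16]. It gives rank $O(d^{\lfloor\lambda/2\rfloor})$ for polynomials of degree $\lambda$ [BGP22, GST21], and our upper bound at $\varepsilon=0$ is a version of this count. Separately, bounded polynomials of degree $K$ on the Boolean cube are close to functions of $O(\varepsilon^{-4})$ variables [DFKO07]. Bohnenblust–Hille inequalities approximate them by $O(\varepsilon^{-2K})$ monomials (see [Zha24], and [DG26] for operators), which already implies a rank bound independent of $d$. We determine the optimal exponent, using the influence method of refs. [BB14, FHKL16].

This paper makes three contributions. (1) For every decay profile, we determine the worst-case error at rank $NR$, for every integer $R$, within a factor of two. This gives the optimal rank for all $\chi\ge0$. (2) We find the optimal rates when the separation rank grows with distance, and when the error is measured in $L^q$. (3) We find the optimal rank of $K$-mode laws over a fixed dictionary, jointly in the system size, the accuracy and the rate of decay. Fixing the dictionary is the usual setting for learning, and we show that without it the bound $Nd^{K-1}$ cannot be improved in its dependence on $d$.

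Sections 2 and 3 fix the notation and recall the facts on tensor trains that we need. Section 4 states the results, Section 5 discusses two examples, and Section 6 concludes. The proofs are collected in the appendices.

## 2 Setup

Write $[n]=\{1,\dots,n\}$. A system has $d\ge2$ *modes* $x=(x_1,\dots,x_d)\in[0,1)^d$ and evolves according to $\dot x=f(x)$ or $\ddot x=f(x)$. The map $f=(f_1,\dots,f_d)$ is its *dynamical law*. Norms $\|\cdot\|_q$ refer to Lebesgue measure, and errors are measured in $L^2$ unless stated otherwise.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Each statement specifies what the constants may depend on.

## 3 Tensor trains and separation ranks

A TT representation of a function $h$ is a product
$$h(x)=C_1(x_1)C_2(x_2)\cdots C_d(x_d),$$
where $C_\ell(x_\ell)$ is an $r_{\ell-1}\times r_\ell$ matrix and $r_0=r_d=1$. The smallest possible $r_\ell$ are attained simultaneously. They equal the *separation ranks* across the cuts $(x_1,\dots,x_\ell\mid x_{\ell+1},\dots,x_d)$, that is, the least numbers of products $u\otimes v$ summing to $h$ [HRS12]. We write $\operatorname{rank}h$ for their maximum, which is subadditive in $h$. For the whole law $f$, the index $k$ is attached to the last core, as in ref. [FGRE22], so it lies to the right of every cut.

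Suppose that $h=\sum_s\sigma_su_s\otimes v_s$ across some cut, with orthonormal families $(u_s)$, $(v_s)$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$. The Schmidt–Eckart–Young theorem states that
$$\|h-\tilde h\|_2^2\ge\sum_{s>r}\sigma_s^2\qquad\text{whenever }\operatorname{rank}\tilde h\le r. \tag{1}$$
In particular, if $\sigma_M>0$, then
$$\|h-\tilde h\|_2\le\tfrac12\sigma_M\sqrt M\quad\Longrightarrow\quad\operatorname{rank}\tilde h\ge\tfrac34M. \tag{2}$$
We call $h$ *flat of rank $M$* if exactly $M$ of the $\sigma_s$ are non-zero and these are equal. In that case $\sigma_M\sqrt M=\|h\|_2$.

## 4 Optimal TT representation of dynamical laws

### 4.1 Decaying interactions

We allow the interactions to decay at an arbitrary rate.

**Definition 1 (Decay profile).** Let $a_1\ge\dots\ge a_d\ge0$. A law has *decay profile $a$ and separation rank $N$* if
$$f_k=\sum_{L\in[d]}a_L\,g_{k,L}\qquad\text{for all }k\in[d],$$
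where $g_{k,L}$ depends only on the modes $x_i$ with $|i-k|\le L$, and satisfies $\|g_{k,L}\|_2\le1$ and $\operatorname{rank}g_{k,L}\le N$.

The profile $a_L=gL^{-\chi}$ gives the $(\chi,g)$-algebraically decaying interactions of ref. [FGRE22]. Define the tails $T_j=\sum_{L>j}a_L$ for $j\ge0$, and the worst-case error
$$E(r)=\sup_{f,k}\ \inf_{\operatorname{rank}h\le r}\|f_k-h\|_2 ,$$
where $f$ ranges over the laws of Definition 1. Truncation shows that $E(NR)\le T_R$. The true value is given by the next theorem.

**Theorem 2 (Worst-case error).** *For every profile, all $d\ge2$ and $N\ge1$, and every integer $R\ge0$,*
$$\tfrac12U_R\le E(NR)\le U_R,\qquad\text{where}\quad U_R=\min_{0\le j\le R}\frac{T_j}{\sqrt{R+1-j}}.$$
*Error at most $U_R$ is always achieved by a linear combination of at most $R$ of the terms $g_{k,L}$.*

Appendix A contains the proof. Truncation corresponds to $j=R$. For $j<R$, the approximant keeps $j$ terms and replaces the others by a reweighted sample.

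Let $r^*(\varepsilon)$ be the least rank at which every component of every law in the class can be approximated with error at most $\varepsilon$.

**Corollary 3 (Optimal rank for algebraic decay).** *Let $a_L=gL^{-\chi}$ with $\chi\ge0$, and let $y=g/\varepsilon\ge2$. With constants depending only on $\chi$,*
$$r^*(\varepsilon)\asymp N\min\{d,\rho\},\qquad
\rho=\begin{cases}y^{1/(\chi-1/2)}&\chi>1,\\ y^2\log^2(e+d/y^2)&\chi=1,\\ y^2d^{2-2\chi}&\chi<1.\end{cases}$$
*Explicitly, for $\chi>1$,*
$$r^*(\varepsilon)\le2N\left\lceil\Big(\frac{g}{(\chi-1)\varepsilon}\Big)^{1/(\chi-1/2)}\right\rceil .$$

The calculation is carried out in Appendix B.

The earlier exponent $1/(\chi-1)$ diverges as $\chi\downarrow1$, whereas the optimal one stays below $2$. At $\chi=2$ the rank improves from $\varepsilon^{-1}$ to $\varepsilon^{-2/3}$, and at $\chi=1.1$ from $\varepsilon^{-10}$ to $\varepsilon^{-5/3}$. At fixed accuracy, the optimal rank is bounded in $d$ exactly when $\chi>1$, and sublinear in $d$ exactly when $\chi>1/2$.

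Locality can be retained. For $\chi>1$, truncation at range $\tilde L$ has error $O(g\tilde L^{1-\chi})$ and rank $N\tilde L$. Applying Theorem 2 to the truncated law keeps both the range and the order of the error, and lowers the rank to $O(N\tilde L^{(2\chi-2)/(2\chi-1)})$.

A uniform bound on the separation ranks can be restrictive. For pair forces on a $D$-dimensional lattice, for instance, the term of range $L$ collects about $L^{D-1}$ interactions. If the rank is allowed to grow, a transition appears.

**Theorem 4 (Growing separation ranks).** *Let $a_L=gL^{-\chi}$ with $\chi>1$, and relax the rank condition in Definition 1 to $\operatorname{rank}g_{k,L}\le NL^\nu$ with $\nu>0$. For sufficiently large $y=g/\varepsilon$,*
$$\sup_d r^*(\varepsilon)\asymp N\cdot\begin{cases}y^{(1+\nu)/(\chi-1/2)}&\chi>1+\nu/2,\\ y^2\log^2y&\chi=1+\nu/2,\\ y^{\nu/(\chi-1)}&\chi<1+\nu/2.\end{cases}$$
*The constants and the threshold for $y$ depend only on $\chi$ and $\nu$.*

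We prove this in Appendix C. Truncation gives rank $Ny^{(1+\nu)/(\chi-1)}$, which is polynomially larger in all three regimes.

Truncation relies only on the triangle inequality, so it works in any norm. Among the $L^q$ norms, it is optimal exactly for $q=1$ and $q=\infty$.

**Theorem 5 (Other norms).** *Let $a_L=gL^{-\chi}$ with $\chi>1$, and let $1\le q\le\infty$. Define $E_q$ by replacing $L^2$ with $L^q$, both in Definition 1 and in the error. For $R\ge1$, with constants depending only on $\chi$ and $q$,*
$$\sup_dE_q(NR)\asymp g\cdot\begin{cases}R^{1/q-\chi}&1\le q\le2,\\ R^{1/2-\chi}&2<q<\infty,\\ R^{1-\chi}&q=\infty.\end{cases}$$

See Appendix D for the proof.

### 4.2 K-mode interactions

The upper bound of Theorem 2 does not use the positions of the modes. If $f_k$ is any sum of interactions of rank at most $N$ whose $L^2$ norms add up to $G$, then rank $NG^2/\varepsilon^2$ suffices. However, $G$ can grow with $d$ even when the force $f_k$ stays bounded. We now give a bound that depends only on the size of the force.

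Fix a dictionary space $V$ with an orthonormal basis of bounded functions $\psi_0=1,\psi_1,\dots,\psi_{p-1}$ on $[0,1)$, where $p\ge2$. Polynomial and trigonometric dictionaries are of this kind.

**Definition 6 (Localized $K$-mode laws).** A law is *$K$-mode interacting over $V$* if each $f_k$ is a sum of products $\prod_{j\in J}v_j(x_j)$ with $v_j\in V$, $k\in J$ and $|J|\le K$. For $\beta\ge0$ and $B>0$, it is *$(\beta,B)$-localized* if each $f_k$ satisfies $\|f_k\|_\infty\le B$ and, for every $n\ge1$, lies within uniform distance $Bn^{-\beta}$ of a function of at most $n$ modes.

For $\beta=0$ the only requirement is $\|f_k\|_\infty\le B$, so every $K$-mode law over $V$ qualifies. Interactions on a $D$-dimensional lattice whose range-$L$ terms are uniformly bounded by $gL^{-\chi}$, with $\chi>1$, give $\beta=(\chi-1)/D$ and $B=O(g)$. No bound on the separation rank is assumed.

**Theorem 7 (Optimal rank of $K$-mode laws).** *Let $0\le\varepsilon\le B$ and set*
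$$m=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad n_\varepsilon=\min\big\{d,(B/\varepsilon)^{2/(2\beta+1)}\big\},$$
*with $n_0=d$. Every $(\beta,B)$-localized $K$-mode law $f$ over $V$ has an approximation $\tilde f$ over $V$, with $\|f_k-\tilde f_k\|_2\le\varepsilon$ for all $k$, such that*

1. *$\operatorname{rank}\tilde f_k\lesssim n_\varepsilon^m$ for each $k$, and*
2. *$\operatorname{rank}\tilde f\lesssim d\,n_\varepsilon^m$.*

*Conversely, let $K\ge3$, $d\ge2K$ and $\varepsilon\le cB$. Then there is such a law, with one product per interacting set, for which every $\tilde f$ with these errors has $\operatorname{rank}\tilde f_1\gtrsim n_\varepsilon^m$ and $\operatorname{rank}\tilde f\gtrsim d\,n_\varepsilon^m$. All constants, including $c>0$, depend only on $V$, $K$ and $\beta$.*

The proof, with explicit constants in the upper bound, occupies Appendix E.

For example, take bounded four-mode forces with no decay and no geometry. The earlier bounds $O(Nd^3)$ and $O(Nd^4)$ become $O(\min\{d,\varepsilon^{-2}\})$ and $O(d\min\{d,\varepsilon^{-2}\})$.

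Our approximants are obtained by reweighting given terms or by integrating out modes. They therefore inherit the dictionary and any bound on the polynomial or trigonometric degree of the terms, which is the property behind block-sparse cores [GST21].

## 5 Example systems

**A three-mode chain.** The extremal laws in Appendix A use many functions per mode, but the exponent $\chi-1/2$ is already forced by a cubic polynomial. Let $\psi(x)=\sqrt3(2x-1)$, $d=2k-1$ and
$$f_k=g\sum_{L<k}L^{-\chi}\,\psi(x_{k-L})\psi(x_k)\psi(x_{k+L}).$$
Here $N=1$, and the singular values across the cut after mode $k$ are $gL^{-\chi}$. By eq. (1), the error at rank $r<k/2$ is at least $2^{-\chi}g\,r^{1/2-\chi}$.

**An unrestricted dictionary.** Divide $[0,1)$ into equal intervals $I_J$, indexed by the $(K-1)$-element subsets $J$ of $\{2,\dots,d\}$, and put
$$f_1=\sum_J\mathbf 1_{I_J}(x_1)\prod_{j\in J}\operatorname{sign}\big(x_j-\tfrac12\big).$$
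This $K$-mode force has one product per interacting set and $\|f_1\|_2=\|f_1\|_\infty=1$. It is flat of rank $\binom{d-1}{K-1}$ across the first cut. By eq. (2), even error $1/2$ requires three quarters of this rank. Hence the dependence on $V$ in Theorem 7 cannot be removed.

## 6 Conclusions

We have determined, up to constants, the TT ranks of the two classes of laws introduced in ref. [FGRE22]. In both cases the error of truncation can be reduced by the square root of the number of retained terms or modes, and in the worst case no tensor train does better.

We have not closed the factor of two in Theorem 2. The constants in Theorem 7 grow quickly with $K$ and have not been optimized. Finally, the results concern representability, and give no guarantee that a learning algorithm finds these approximants from data.

## References

[BB14] A. Bačkurs and M. Bavarian. On the sum of L1 influences. *IEEE Conference on Computational Complexity*, 2014.

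[BGP22] M. Bachmayr, M. Götte and M. Pfeffer. Particle number conservation and block structures in matrix product states. *Calcolo* 59, 2022.

[BH31] H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Ann. of Math.* 32, 1931.

[BPK16] S. L. Brunton, J. L. Proctor and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS* 113, 2016.

[BSU16] M. Bachmayr, R. Schneider and A. Uschmajew. Tensor networks and hierarchical tensors for the solution of high-dimensional partial differential equations. *Found. Comput. Math.* 16, 2016.

[Bud24] S. Budzinskiy. Entrywise tensor-train approximation of large tensors via random embeddings. arXiv:2403.11768.

[CKN+16] G. K.-L. Chan, A. Keselman, N. Nakatani, Z. Li and S. R. White. Matrix product operators, matrix product states, and ab initio density matrix renormalization group algorithms. arXiv:1605.02611.

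[DFKO07] I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 2007.

[DG26] A. Defant and D. Galicer. Intrinsic Bohnenblust–Hille inequalities for local qudit systems. arXiv:2609.13084.

[DT96] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.

[FGRE22] J. Fuksa, M. Götte, I. Roth and J. Eisert. A quantum inspired approach to learning dynamical laws from data—block-sparsity and gauge-mediated weight sharing. arXiv:2208.01591.

[FHKL16] Y. Filmus, H. Hatami, N. Keller and N. Lifshitz. On the sum of the L1 influences of bounded functions. *Israel J. Math.* 214, 2016. arXiv:1404.3396.

[GGR+20] A. Goeßmann, M. Götte, I. Roth, R. Sweke, G. Kutyniok and J. Eisert. Tensor network approaches for learning non-linear dynamical laws. arXiv:2002.12388.

[GKES19] P. Gelß, S. Klus, J. Eisert and C. Schütte. Multidimensional approximation of nonlinear dynamical systems. *J. Comput. Nonlinear Dynam.* 14, 2019.

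[GST21] M. Götte, R. Schneider and P. Trunschke. A block-sparse tensor train format for sample-efficient high-dimensional polynomial regression. arXiv:2104.14255.

[Hor54] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.

[HRS12] S. Holtz, T. Rohwedder and R. Schneider. On manifolds of tensors of fixed TT-rank. *Numer. Math.* 120, 2012.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[Tem13] V. N. Temlyakov. An inequality for the entropy numbers and its application. arXiv:1301.7624.

[Zha24] H. Zhang. Three lectures on Fourier analysis and learning theory. arXiv:2409.10886.

## Appendix A: Proof of Theorem 2

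*Upper bound.* Fix $0\le j\le R$. Put $n=R-j$ and $h=\sum_{L>j}a_Lg_{k,L}$, so that $\|h\|_2\le T_j$. If $n=0$ or $T_j=0$, discard $h$. Otherwise draw $L_1,\dots,L_n$ independently, choosing $L>j$ with probability $a_L/T_j$. The functions $Y_s=T_j\,g_{k,L_s}$ have mean $h$ and norm at most $T_j$. Splitting into bias and variance gives
$$\mathbb E\Big\|h-\frac1{n+1}\sum_{s=1}^nY_s\Big\|_2^2\le\frac{\|h\|_2^2+n(T_j^2-\|h\|_2^2)}{(n+1)^2}\le\frac{T_j^2}{n+1}.$$
Some outcome obeys this bound. Together with the first $j$ terms, it uses at most $R$ terms and has rank at most $NR$.

*Lower bound.* Assume that $U=U_R>0$, and put $\tau_t=U/(2\sqrt t)$. We will build a flat law. Its rank is chosen using the following claim: there is a $t\in[R+1]$ such that
$$T_j\ge\tau_t\,(R+t-j)\qquad\text{for all }j\ge0. \tag{3}$$

For $t\in[R+1]$ and integers $s\le R+1$, define
$$F_t(s)=T_{R+1-s}-\tau_t(s+t).$$
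This is convex in $s$ because $a$ is non-increasing. Also $F_t(t)\ge0$, by the definition of $U$. Let $t$ be the least index such that $F_t(s)\ge0$ for all $s\ge t$. It exists because $t=R+1$ qualifies.

With $s=R+1-j$, eq. (3) reads $T_{R+1-s}\ge\tau_t(s+t-1)$. This holds for $s\ge t$ by the choice of $t$, and trivially for $s\le1-t$. In the remaining range $1-t<s\le t-1$ we have $t\ge2$. By minimality, some $s'>t-1$ satisfies $F_{t-1}(s')<0\le F_{t-1}(t-1)$. Convexity then forces $F_{t-1}(s)\ge0$. Since $\tau_{t-1}\ge\tau_t$, eq. (3) follows.

Set $\tau=\tau_t$ and $M=R+t$. Taking $j=\#\{L:a_L\ge\tau\}$ in eq. (3) gives
$$\sum_L\min\{1,a_L/\tau\}=j+T_j/\tau\ge M.$$
We can therefore choose $0\le b_L\le\min\{1,a_L/\tau\}$ with $\sum_Lb_L=M$. By the Schur–Horn theorem [Hor54], any numbers in $[0,1]$ with integer sum $M$ form the diagonal of a real orthogonal projection of rank $M$. Write this projection as $W^{\mathsf T}W$ with $WW^{\mathsf T}=\mathrm{Id}_M$. The columns $w_L\in\mathbb R^M$ of $W$ satisfy
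$$|w_L|^2=b_L,\qquad\sum_Lw_Lw_L^{\mathsf T}=\mathrm{Id}_M.$$

Take orthonormal functions $\phi_{s,i}$ on $[0,1)$, for $s\in[M]$ and $i\in[N]$, and define
$$u_{L,i}=\sum_s(w_L)_s\,\phi_{s,i},\qquad h_L=\frac\tau{\sqrt N}\sum_{i=1}^Nu_{L,i}(x_1)\,u_{L,i}(x_2).$$
Then $\operatorname{rank}h_L\le N$ and $\|h_L\|_2=\tau b_L\le a_L$, so $h_L$ is an admissible term $a_Lg_{1,L}$. The sum
$$f_1=\sum_Lh_L=\frac\tau{\sqrt N}\sum_{s,i}\phi_{s,i}(x_1)\,\phi_{s,i}(x_2)$$
is flat of rank $NM$. By eq. (1), its squared error at rank $NR$ is at least $(M-R)\tau^2=U^2/4$. $\square$

## Appendix B: Proof of Corollary 3

*Upper bound.* Rank $Nd$ represents $f_k$ exactly. Since $U_{2j-1}\le T_j/\sqrt j$, rank $2Nj$ suffices whenever $T_j\le\varepsilon\sqrt j$. We bound $T_j$ by an integral.

- For $\chi>1$, we have $T_j\le gj^{1-\chi}/(\chi-1)$. Take $j=\lceil(y/(\chi-1))^{1/(\chi-1/2)}\rceil$.
- For $\chi=1$, we have $T_j\le g\log(e+d/j)$. Take $j=\lceil\rho\rceil$, which is at least $y^2$.
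- For $\chi<1$, we have $T_j\le gd^{1-\chi}/(1-\chi)$. Take $j=\lceil\rho/(1-\chi)^2\rceil$.

*Lower bound.* A single flat term of rank $N$ and norm $g\ge2\varepsilon$ shows, by eq. (2), that $r^*\ge3N/4$. Hence $R=\lceil r^*/N\rceil$ satisfies $1\le R\le2r^*/N$. It remains to show that $R\gtrsim\rho$ whenever $R<d/4$.

Theorem 2 gives $T_R/\sqrt{R+1}\le U_R\le2\varepsilon$, and so
$$\int_{2R}^du^{-\chi}\,\mathrm du\le\frac{T_R}g\le\frac{3\sqrt R}y.$$
For $\chi>1$, restricting the integral to $[2R,4R]$ gives $R^{\chi-1/2}\gtrsim y$. For $\chi<1$, restricting it to $[d/2,d]$ gives $\sqrt R\gtrsim yd^{1-\chi}$.

For $\chi=1$, put $v=R/y^2$. Then $\log2\le\log(d/(2R))\le3\sqrt v$. Thus $v\gtrsim1$ and
$$\log(d/y^2)\le3\sqrt v+\log(2v)\le5\sqrt v.$$
Together these give $v\gtrsim\log^2(e+d/y^2)$. $\square$

## Appendix C: Proof of Theorem 4

Rescale so that $g=1$, and write $N_L=\lfloor NL^\nu\rfloor$.

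*Upper bound.* Choose $\tilde L\asymp y^{1/(\chi-1)}$ such that $T_{\tilde L}\le\varepsilon/2$ for every $d$. For an integer $j\ge0$, set
$$Z=\sum_{j<L\le\tilde L}a_L\sqrt{N_L},\qquad\tau=\frac{\varepsilon^2}{12Z},\qquad\pi_L=\min\Big\{1,\frac{a_L}{\tau\sqrt{N_L}}\Big\}.$$
Keep the terms with $L\le j$. Retain each term with $j<L\le\tilde L$, if there are any, independently with probability $\pi_L$, and multiply it by $1/\pi_L$. Discard all other terms.

The sampled part is unbiased, with variance at most $\sum_{\pi_L<1}a_L^2/\pi_L\le\tau Z=\varepsilon^2/12$. Its expected rank is at most $\sum_L\pi_LN_L\le Z/\tau$. By Markov's inequality, there is an outcome in which neither its squared error nor its rank exceeds three times the respective bound. The total error is then at most $\varepsilon$, and the total rank is at most
$$Nj^{1+\nu}+36y^2Z^2.$$
The three claimed bounds result from the following choices.

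- For $\chi>1+\nu/2$, take $j=\lceil y^{1/(\chi-1/2)}\rceil$. Then $Z\lesssim\sqrt N\,j^{1+\nu/2-\chi}$.
- For $\chi=1+\nu/2$, take $j=0$. Then $Z\lesssim\sqrt N\log y$.
- For $\chi<1+\nu/2$, take $j=0$. Then $Z\lesssim\sqrt N\,\tilde L^{1+\nu/2-\chi}$.

*Lower bound.* Let $(\phi_s)$ be orthonormal, and build $f_1$ from the products $\phi_s(x_1)\phi_s(x_2)$. In each construction we take $d\ge2j$.

Away from the critical value, let each term with $j<L\le2j$ consist of $N_j$ such products, with coefficients $a_{2j}/\sqrt{N_j}$.

- If different terms use disjoint indices, then $f_1$ is flat of rank $jN_j$ and norm $\sqrt j\,a_{2j}$. The norm is at least $2\varepsilon$ for some $j\asymp y^{1/(\chi-1/2)}$.
- If all terms use the same indices, then $f_1$ is flat of rank $N_j$ and norm $j\,a_{2j}$. The norm is at least $2\varepsilon$ for some $j\asymp y^{1/(\chi-1)}$.

By eq. (2), these give the first and third cases.

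For $\chi=1+\nu/2$, put $M=N_j$ and use the ranges $j^{\nu/(1+\nu)}\le L\le j$. Let $z_L=a_L/\sqrt{N_L}\asymp N^{-1/2}L^{-1-\nu}$. List each $z_L$ exactly $N_L$ times, in order of increasing $L$, and deal the list cyclically to the indices $s\in[M]$. Since $N_L\le M$, the copies of $z_L$ reach distinct indices. Used as coefficients, they define a term of rank $N_L$ and norm $a_L$.

Let $\sigma_s$ be the total dealt to index $s$. The list is non-increasing, so these totals differ from each other by at most $\max_Lz_L\lesssim N^{-1/2}j^{-\nu}$. Their mean is
$$\frac1M\sum_LN_Lz_L\asymp N^{-1/2}j^{-\nu}\log j.$$
For large $j$, every $\sigma_s$ is therefore at least half the mean, and $\sqrt M\min_s\sigma_s\gtrsim j^{-\nu/2}\log j$. The left side is thus at least $2\varepsilon$ for some $j$ with $j^\nu\asymp y^2\log^2y$. Eq. (2) completes the proof. $\square$

## Appendix D: Proof of Theorem 5

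Again let $g=1$.

*Upper bound.* Truncation covers the cases $q=\infty$ and $R=1$. For $q<\infty$, the space $L^q$ has type $t=\min\{q,2\}$. Hence independent centred random elements $Z_s$ satisfy
$$\mathbb E\Big\|\sum_sZ_s\Big\|_q^t\le C_q\sum_s\mathbb E\|Z_s\|_q^t,$$
see [LT91, Section 9.2]. Sample as in Appendix A with $j=n=\lfloor R/2\rfloor$, and take $Z_s=(Y_s-h)/n$. For some outcome, the sample mean has error $\lesssim T_n\,n^{1/t-1}\lesssim R^{1/t-\chi}$.

*Lower bound.* We use $n\asymp R$ terms, each of norm $a=n^{-\chi}$. They are step functions of $(x_1,x_2)$ on a grid of equal cells, which we identify with matrices. Averaging an approximant over the cells and over the other modes increases neither its error nor its separation rank across the first cut. It therefore suffices to consider matrices of rank at most $NR$.

*Case $q\le2$.* Let $n=2R$ and $M=nN$. Split $\sigma\,\mathrm{Id}_M$ into $n$ diagonal blocks of size $N$, where $\sigma(N/M^2)^{1/q}=a$.

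Suppose that $X$ has rank at most $NR$. The orthogonal projection $P$ onto its kernel has rank $M'\ge NR$. Its entries lie in $[-1,1]$ and their squares sum to $M'$. Its entrywise norm thus satisfies $\|P\|_{\ell^{q'}}\le(M')^{1/q'}$, where $q'\ge2$ is the conjugate exponent. By Hölder's inequality,
$$M'=\operatorname{tr}\big((\mathrm{Id}-X)P\big)\le\|\mathrm{Id}-X\|_{\ell^q}\,(M')^{1/q'}.$$
The $L^q$ error of $\sigma X$ is therefore at least $\sigma(NR/M^2)^{1/q}=aR^{1/q}$.

*Case $2<q<\infty$.* Let $n=4R$. Take a Hadamard matrix $H$ whose size $N'$ is the power of two in $(N/2,N]$, and mutually orthogonal sign vectors $v_1,\dots,v_n$. The terms $aH\otimes v_Lv_L^{\mathsf T}$ have rank $N'$ and entries $\pm a$. Their sum is flat of rank $nN'\ge2NR$, with $L^2$ norm $a\sqrt n$. By eq. (1), the error is at least $a\sqrt{n/2}$ in $L^2$, and hence also in $L^q$.

*Case $q=\infty$.* Let $n=25R$. Index the rows by $\xi\in(\{\pm1\}^N)^n$ and the columns by $\eta\in\{\pm e_1,\dots,\pm e_N\}^n$. Let the $L$-th term be $a\langle\xi_L,\eta_L\rangle$. Two rows $\xi,\xi'$ of the sum are at uniform distance $2a(n-Q)$, where $Q=\#\{L:\xi_L=\xi'_L\}$.

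For fixed $\xi$ and uniformly random $\xi'$, we have $\mathbb E\,2^{NQ}=(2-2^{-N})^n\le1.5^{Nn}$. Consequently,
$$\Pr[Q>3n/4]\le(1.5\cdot2^{-3/4})^{Nn}\le1.1^{-Nn}.$$
Greedy selection now gives at least $1.1^{Nn}>10^{NR}$ rows at mutual distance at least $an/2$.

Suppose that an approximant of rank $r$ has error at most $an/8$. Its corresponding rows are $an/4$-separated and lie in a ball of radius $9an/8$ in an $r$-dimensional normed space. Comparing volumes shows that there are at most $10^r$ of them, so $r>NR$. The error at rank $NR$ is thus at least $an/8\asymp R^{1-\chi}$. $\square$

## Appendix E: Proof of Theorem 7

The products $\prod_j\psi_{i_j}(x_j)$ are orthonormal. We say that a linear combination of them has *order at most $K$* if each product in it has at most $K$ non-constant factors. Let $\Pi_j$ denote integration over $x_j$, and put $\Delta_j=\mathrm{Id}-\Pi_j$. Set
$$\kappa^2=\sup_x\sum_{i\ge1}\psi_i(x)^2\ge1,\qquad A=4K^2(4\kappa)^K.$$

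The next lemma carries the argument of [FHKL16, Theorem 3.3 and Proposition 3.18] over to a general dictionary. Its second step is the usual proof of Bonami's lemma [OD14, Chapter 9].

**Lemma 8 (Summable influences).** *If $h$ has order at most $K$, then $\sum_j\|\Delta_jh\|_2\le A\|h\|_\infty$.*

*Proof.* Fix $x$ and $J\subset[d]$, and consider
$$\varphi(t)=\Big[\prod_{j\in J}(\Pi_j+t\Delta_j)\,h\Big](x).$$
This is a polynomial of degree at most $K$, with $\varphi'(1)=\sum_{j\in J}\Delta_jh(x)$. For $t\in[0,1]$, each factor equals the averaging operator $(1-t)\Pi_j+t\,\mathrm{Id}$, so $|\varphi(t)|\le\|h\|_\infty$. Markov's inequality for polynomials gives $|\varphi'(1)|\le2K^2\|h\|_\infty$. Apply this to the set of $j$ with $\Delta_jh(x)\ge0$ and to its complement. Adding the two bounds and integrating over $x$ gives
$$\sum_j\|\Delta_jh\|_1\le4K^2\|h\|_\infty. \tag{4}$$

Next, put $b=16\kappa^2$. We show by induction on the number of modes that every $u$ of order at most $K$ satisfies $\|u\|_4^4\le b^K\|u\|_2^4$. This is clear for constants. Otherwise write
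$$u=u_0+w,\qquad w=\sum_{i\ge1}\psi_i(x_d)\,u_i,$$
where no $u_i$ depends on $x_d$, and $u_i$ has order at most $K-1$ for $i\ge1$. Let $W=(\sum_{i\ge1}u_i^2)^{1/2}$. Then $\Pi_dw=0$, $\Pi_dw^2=W^2$ and $|w|\le\kappa W$. It follows that
$$\Pi_du^4\le u_0^4+6u_0^2W^2+4\kappa|u_0|W^3+\kappa^2W^4\le u_0^4+8u_0^2W^2+3\kappa^2W^4.$$
The induction hypothesis gives $\|W^2\|_2\le\sum_{i\ge1}\|u_i\|_4^2\le b^{(K-1)/2}\|w\|_2^2$. Using it also for $u_0$, together with the Cauchy–Schwarz inequality, we obtain
$$\|u\|_4^4\le b^K\|u_0\|_2^4+8b^{K-1/2}\|u_0\|_2^2\|w\|_2^2+3\kappa^2b^{K-1}\|w\|_2^4\le b^K\|u\|_2^4.$$

Hölder's inequality $\|u\|_2^2\le\|u\|_1^{2/3}\|u\|_4^{4/3}$ now yields $\|u\|_2\le(4\kappa)^K\|u\|_1$. Apply this to $u=\Delta_jh$ and use eq. (4). $\square$

*Selecting the modes.* For $\varepsilon=0$, take $\tilde f=f$ and $n=d$. Otherwise let $n=\lceil(AB/\varepsilon)^{2/(2\beta+1)}\rceil$, and write $P_S=\prod_{j\notin S}\Pi_j$ for $S\subset[d]$.

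By localization, there are a set $S$ with $|S|\le n$ and a function $h_0$ of the modes in $S$ such that $\|f_k-h_0\|_\infty\le Bn^{-\beta}$. The function
$$h=f_k-P_Sf_k=(\mathrm{Id}-P_S)(f_k-h_0)$$
has order at most $K$ and satisfies $\|h\|_\infty\le2Bn^{-\beta}$. By Lemma 8, the numbers $c_j=\|\Delta_jh\|_2$ have sum $\Sigma\le2ABn^{-\beta}$.

Let $S'$ index the $\min\{n,d\}$ largest $c_j$, and put $\tilde f_k=P_{S\cup S'}f_k$. If $n\ge d$, there is no error. Otherwise let $c_*=\min_{j\in S'}c_j$. The error $f_k-\tilde f_k=(\mathrm{Id}-P_{S\cup S'})h$ consists of basis products of $h$ that have a non-constant factor outside $S'$. Hence
$$\|f_k-\tilde f_k\|_2^2\le\sum_{j\notin S'}c_j^2\le c_*(\Sigma-nc_*)\le\frac{\Sigma^2}{4n}\le A^2B^2n^{-2\beta-1}\le\varepsilon^2.$$

*Counting the rank.* The function $\tilde f_k$ depends on at most $n'=\min\{d,2n\}$ modes. Each of its basis products also occurs in $f_k$, so it has at most $K-1$ non-constant factors on modes other than $k$.

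Fix a cut. Since $K-1\le2m+1$, one side carries at most $m$ of these factors. Assign each product to such a side, and group the products by their part on that side. Each group has separation rank at most one. On the side without mode $k$, the number of possible parts is at most
$$\sum_{s\le m}\binom{n'}s(p-1)^s\le\big(1+(p-1)n'\big)^m\le(pn')^m.$$
On the side containing $k$, the bound is $p$ times larger. Therefore
$$\operatorname{rank}\tilde f_k\le(p+1)\big(p\min\{d,2n\}\big)^m\lesssim n_\varepsilon^m.$$
This is claim 1. Claim 2 follows from $\tilde f=\sum_k\tilde f_k\otimes e_k$ and subadditivity.

*Lower bound.* We use the multilinear form of Bohnenblust and Hille [BH31], with its variables ordered so that it becomes flat. Let $\psi=\psi_1/\|\psi_1\|_\infty$ and $\theta=\|\psi\|_2$. Let $n$ be a power of two with $4mn\le d$, and let $H_{ii'}=(-1)^{i\cdot i'}$ for $i,i'\in\mathbb F_2^{\log_2n}$.

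Divide the last $2mn$ modes into groups numbered $1,\dots,2m$, each of size $n$. Place the odd groups to the left of one cut and the even groups to its right. Write $z^s_i$ for the value of $\psi$ at the $i$-th mode of group $s$, and define
$$Q=n^{-m-1/2}\sum_{i_1,\dots,i_{2m}}H_{i_1i_2}H_{i_2i_3}\cdots H_{i_{2m-1}i_{2m}}\;z^1_{i_1}\cdots z^{2m}_{i_{2m}}.$$
The sum equals $(z^1)^{\mathsf T}H\operatorname{diag}(z^2)H\cdots\operatorname{diag}(z^{2m-1})Hz^{2m}$. The $2m-1$ matrices $H$ and the two outer vectors each have norm at most $\sqrt n$, and the diagonal matrices are contractions. Thus $\|Q\|_\infty\le1$.

The sign of a coefficient of $Q$ is $-1$ raised to the power
$$\sum_{s=1}^{m-1}i_{2s}\cdot(i_{2s-1}+i_{2s+1})+i_{2m}\cdot i_{2m-1}.$$
The map $(i_1,i_3,\dots,i_{2m-1})\mapsto(i_1+i_3,\dots,i_{2m-3}+i_{2m-1},i_{2m-1})$ is a bijection. So the coefficient matrix across the cut is a multiple of $H^{\otimes m}$ with permuted rows. Since $\psi$ has mean zero, the monomials on either side are orthogonal, each with norm $\theta^m$. It follows that $Q$ is flat of rank $n^m$, with $\|Q\|_2=\theta^{2m}n^{-1/2}$.

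Now set
$$f_k=B(Kn)^{-\beta}\,\psi(x_k)\,Q\quad\text{for }k\le d/2,$$
and $f_k=0$ otherwise. This law is $K$-mode interacting, with one product per interacting set. It is $(\beta,B)$-localized, because each $f_k$ depends on at most $Kn$ modes and is bounded by $B(Kn)^{-\beta}$. Each non-zero component is flat of rank $n^m$, with norm $2cBn^{-\beta-1/2}$, where $c=\tfrac12K^{-\beta}\theta^{2m+1}$.

Choose $n$ as the largest power of two with $4mn\le d$ and $cBn^{-\beta-1/2}\ge\varepsilon$. The hypotheses make $n=1$ admissible, and maximality gives $n\gtrsim n_\varepsilon$. By eq. (2), $\operatorname{rank}\tilde f_1\ge\frac34n^m$.

Finally, the whole law is proportional to $Q\sum_{k\le d/2}\psi(x_k)\,e_k$, which is flat of rank $\lfloor d/2\rfloor n^m$ across the same cut. Setting the components $k>d/2$ of $\tilde f$ to zero does not increase its rank. It leaves a total squared error of at most $\lfloor d/2\rfloor\varepsilon^2\le\frac14\|f\|_2^2$. Eq. (2) then gives $\operatorname{rank}\tilde f\ge\frac34\lfloor d/2\rfloor n^m$. $\square$
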